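# The trade-off between rounds and subgradient projections in deterministic methods for the multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many subgradient evaluations a deterministic method needs for the multiple-sets split feasibility problem when its $m$ constraints may exchange information in only $K$ rounds. Suppose that the constraint functions are convex and $1$-Lipschitz, the operator has norm at most one, a solution lies within distance $R$ of the initial point, and the dimension is unrestricted. Let $\varepsilon\le R/5$ be the required root mean square violation and put $\kappa=R/\varepsilon$. No deterministic method succeeds on all such problems if $K<\kappa/30$. For $K\ge 13\kappa$ the necessary and sufficient number of evaluations is of order
$$\kappa^2+m\kappa+\frac{m\kappa^3}{K}.$$
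The bound is attained by a string-averaging subgradient projection algorithm whose steps use neither a Lipschitz constant nor the norm of the operator. For $K\ge21\kappa$ the same formula holds for minimizing an average of $m$ convex $1$-Lipschitz functions.

**Keywords:** multiple-sets split feasibility problem; subgradient projection; string averaging; oracle complexity; communication rounds

**MSC 2020:** 90C25, 90C60, 65K05

## 1. Introduction

The multiple-sets split feasibility problem (MSSFP) of Censor, Elfving, Kopf and Bortfeld [7] asks for a point $x\in\mathbb R^N$ with

$$x\in\bigcap_{i=1}^t C_i,\qquad Ax\in\bigcap_{j=1}^r Q_j, \tag{1.1}$$

where $A$ is an $M\times N$ matrix and $t,r\ge1$. We consider level sets $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le 0\}$ of convex functions and write $m=t+r$. Given positive weights $\alpha_i,\beta_j$ with sum one, we measure infeasibility by

$$\rho(x)=\Big(\sum_{i=1}^t\alpha_i\,c_i^+(x)^2+\sum_{j=1}^r\beta_j\,q_j^+(Ax)^2\Big)^{1/2}. \tag{1.2}$$

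Thus $\rho^2/2$ is the proximity function of [7] with distances replaced by constraint violations.

The algorithms in [4], [7] use exact projections. Yang [23] and Censor, Motova and Segal [8] replaced them by subgradient projections, which need only one value and one subgradient of a constraint function. Following the extrapolated methods of Pierra [19] and Combettes [11], Dang and Gao [12] proposed the simultaneous iteration

$$x^{k+1}=x^k+\theta\lambda_k\sum_{i}\alpha_i\big(P_{C_{i,k}}x^k-x^k\big)+\frac{\theta\lambda_k'}{\|A\|^2}\sum_j\beta_jA^{\mathrm T}\big(P_{Q_{j,k}}Ax^k-Ax^k\big). \tag{1.3}$$

Here $C_{i,k},Q_{j,k}$ are the halfspaces obtained by linearizing the constraints, $\theta$ is a relaxation parameter, and $\lambda_k,\lambda_k'$ are extrapolation factors. Their aims were to need fewer simultaneous iterations and less computation, and to dispense with the Lipschitz constant, although $\|A\|$ still occurs in (1.3).

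We ask how far these aims can be achieved together. The attraction of a simultaneous method is that the constraints can be treated independently, by different processors, between two exchanges of information. Its drawback is that the processors may all discover the same thing. There are therefore two costs: the number of *rounds* of exchange, and the *work*, which is the total number of subgradient evaluations.

Let $\mathcal W(K)$ be the least work with which a deterministic method using at most $K$ rounds can guarantee $\rho(x)\le\varepsilon$. The guarantee is required in every dimension, with equal weights $1/m$, for all problems with $1$-Lipschitz convex constraint functions, $\|A\|\le 1$, and a solution of norm at most $R$. Section 2 gives the precise model. Our main result is the following.

**Theorem 1.1.** *Let $\kappa=R/\varepsilon\ge5$. If $K<\kappa/30$, then $\mathcal W(K)=\infty$. If $K\ge13\kappa$, then*

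$$\mathcal W(K)\asymp \kappa^2+m\kappa+\frac{m\kappa^3}{K}, \tag{1.4}$$

*where $\asymp$ denotes equality up to positive absolute constant factors.*

So the two costs cannot be minimized together when $m$ and $\kappa$ are large. A method with the least order of rounds, $\kappa$, needs work of order $m\kappa^2$. The least order of work, $\kappa^2+m\kappa$, requires of order $\kappa\min\{m,\kappa\}$ rounds. Between these extremes the product of rounds and optimal work is of order $m\kappa^3$.

The iteration (1.3) needs at least of order $\kappa^2$ rounds and $m\kappa^2$ evaluations in the worst case, however its factors are computed from the evaluations made (Remark 4.1). Algorithm 3.1 below attains the whole curve (1.4) by varying one parameter, the length of its strings. At every point of the curve it uses only $O(\kappa)$ multiplications by $A$ and $A^{\mathrm T}$.

The closest earlier results concern the minimization of sums of convex functions.

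- The lower bound $\kappa^2$ on work is due to Nemirovsky and Yudin [18]. The deterministic lower bound $m\kappa$ is due to Woodworth and Srebro [22, Theorem 1], who matched it using proximal oracles. (It is quoted in [5] with $\kappa^2$ in place of $\kappa$, but the bound proved in [22] is $m\kappa$.)
- Arjevani and Shamir [1] proved a lower bound of order $\kappa$ on rounds for a structured class of methods.
- Lan, Lee and Zhou [14] and Scaman et al. [20] obtained $O(\kappa)$ rounds with $O(\kappa^2)$ evaluations *per processor*. This is the upper bound in (1.4) at $K\asymp\kappa$.
- The classical guarantee for deterministic incremental subgradient methods is $O(m\kappa^2)$ evaluations; see [16] and [15, Table 1].

None of these lower bounds couples rounds with work. To our knowledge the term $m\kappa^3/K$ is new, both as a lower bound and as an upper bound for intermediate $K$. In particular, it shows that no deterministic method with $O(\kappa)$ rounds can improve the order of the total work in [14], [20]. Randomized methods obey different bounds [2], [5], [22] and are not treated here.

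Section 2 describes the model and a procedure for treating one constraint. Section 3 presents the algorithm and its rate of convergence. Section 4 proves the lower bound. Section 5 treats the largest violation and inconsistent problems, and Section 6 concludes.

## 2. Preliminaries

An *oracle* for a convex function returns, at a given point, the value and one subgradient. One call supplies the data for one subgradient projection.

**Definition 2.1.** A *deterministic method* has $m$ processors, each holding an oracle for one constraint function. In a *round*, every processor calls its own oracle a finite number of times, possibly zero. Whether it makes a further call, and where, is determined by the replies to all processors in earlier rounds and by its own replies in the present round. The output is determined by all the replies.

The *work* is the total number of calls. The *depth* is the sum over the rounds of the largest number of calls made by one processor.

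Arithmetic, storage and message length are unrestricted, and the method may know $A$, $R$ and $\varepsilon$. In the definition of $\mathcal W(K)$, the bounds on rounds, work and $\rho$ must hold for every problem in the class and every choice of oracles.

We use the product space $Z=\mathbb R^N\times\mathbb R^M$, with points $z=(z_C,z_Q)$. Put
$$f_i(z)=c_i(z_C),\qquad f_{t+j}(z)=q_j(z_Q),\qquad Bz=Az_C-z_Q,\qquad \tilde x=(x,Ax).$$
Then $B\tilde x=0$ and $\|B\|^2=1+\|A\|^2$. We denote the weights by $\omega_1,\dots,\omega_m$, so that $\rho(x)^2=\sum_i\omega_if_i^+(\tilde x)^2$. The orthogonal projection onto a subspace $L$ is $P_L$.

**Lemma 2.1** (see [3])**.** *Let $f$ be convex, $f(z^*)\le0<f(z)$ and $\xi\in\partial f(z)$. Then $\xi\neq0$ and*
$$\Big\|z-\frac{f(z)}{\|\xi\|^2}\xi-z^*\Big\|^2\le\|z-z^*\|^2-\frac{f(z)^2}{\|\xi\|^2}.$$

This follows by expanding the square and using $\langle\xi,z-z^*\rangle\ge f(z)$.

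The next procedure serves as a substitute for projecting a target $w$ onto $L\cap\{f\le0\}$. It is a subgradient projection version of the inner loop of Lan's sliding method [13].

**Algorithm 2.1** (a visit)**.** The input consists of a convex function $f$ on $Z$, a linear subspace $L$, a starting point $z^{\rm in}$, a target $w$, an integer $s\ge1$ and a threshold $\delta>0$.

*Initialization:* $z=P_Lz^{\rm in}$, $y=0$, $\tau=1/s$.

*Iterative step:* While $\tau>0$, obtain $f(z)$ and $\xi\in\partial f(z)$ and proceed as follows.

(a) If $f(z)>\delta\|\xi\|$, replace $z$ by $P_L\big(z-f(z)\xi/\|\xi\|^2\big)$.

(b) Otherwise let $h$ be the largest number in $(0,\tau]$ with $\frac h{1+h}\|P_Lw-z\|\le\delta$, and set, in this order,
$$z\leftarrow\frac{z+hP_Lw}{1+h},\qquad y\leftarrow y+shz,\qquad \tau\leftarrow\tau-h.$$

Return the *result* $y$ and the *end point* $z^{\rm out}=z$.

**Lemma 2.2.** *Let $f$ be convex and $G$-Lipschitz, and let $z^*\in L$ satisfy $f(z^*)\le0$. Then the visit ends after a finite number $n$ of calls. Moreover, $y\in L$, $f(y)\le2G\delta$, and*

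$$\frac2s\langle y-w,y-z^*\rangle+\delta^2(n-1)\le\|z^{\rm in}-z^*\|^2-\|z^{\rm out}-z^*\|^2. \tag{2.1}$$

*Proof.* All iterates lie in $L$, and $P_L$ does not increase the distance to $z^*$. By Lemma 2.1, a step (a) decreases $\|z-z^*\|^2$ by at least $\delta^2$.

Put $\psi(z)=\langle z-w,z-z^*\rangle$. A step (b) from $z$ to $z'$ satisfies $z-z'=h(z'-P_Lw)$. Since $z'-z^*\in L$, we get

$$\|z-z^*\|^2-\|z'-z^*\|^2=2h\psi(z')+\|z-z'\|^2. \tag{2.2}$$

Here $\|z-z'\|\le\delta$, with equality unless the step ends the visit. The numbers $h$ add up to at most $1/s$, and $\psi\ge-\|w-z^*\|^2/4$. Hence only finitely many steps are possible.

At the end the numbers $sh$ add up to one, so $y$ is a convex combination of the points $z'$ produced by steps (b). Summing over all steps and applying Jensen's inequality to the convex function $\psi$ gives (2.1). Finally, each such $z'$ satisfies $f(z')\le f(z)+G\delta\le 2G\delta$, and therefore so does $y$. $\square$

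## 3. String-averaging subgradient projection algorithm and its convergence

The right-hand side of (2.1) does not involve $f$. Consequently it telescopes when a visit to one constraint starts at the end point of a visit to *another* constraint. We exploit this by arranging the constraints in strings, in the sense of Censor, Elfving and Herman [6].

The outer iteration is Spingarn's method of partial inverses [21], with visits in place of projections. The operator enters only through one hyperplane in each iteration. Its normal is an extrapolated multiplier of the kind used in [9], but no step size is attached to it.

Fix a string length $s\in\{1,\dots,m\}$, and put $g=\lceil 2m/s\rceil$ and $J=sg$. Then $2m\le J\le3m$. Assign a constraint $i(j)$ to each *position* $j=1,\dots,J$ so that constraint $i$ occurs at least $m\omega_i$ times. This is possible because $\sum_i\lceil m\omega_i\rceil\le2m$. Divide the positions into $g$ strings of length $s$.

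**Algorithm 3.1.** Choose $x^0\in\mathbb R^N$ and $\delta>0$.

*Initialization:* $v^0=z_1^0=\dots=z_g^0=\tilde x^0$, $\;u_1^0=\dots=u_J^0=0\in Z$, and $e^0=0\in\mathbb R^M$.

*Iterative step* $k=0,1,\dots$:

1. Put $L_k=\{z\in Z:\langle B^{\mathrm T}(e^k+Bv^k),z\rangle=0\}$.

2. For the strings $l=1,\dots,g$ in parallel, visit the positions of string $l$ in order. At position $j$ use the function $f_{i(j)}$, the subspace $L_k$ and the target $v^k-u_j^k$, and call the result $y_j^k$. The first visit starts at $z_l^k$, and each further visit starts at the preceding end point. Call the last end point $z_l^{k+1}$.

3. Put
$$v^{k+1}=\frac1J\sum_{j=1}^Jy_j^k,\qquad u_j^{k+1}=u_j^k+y_j^k-v^{k+1},\qquad e^{k+1}=e^k+Bv^{k+1}.$$

After $T$ iterations return $\bar x=\bar v_C$, where $\bar v=\frac1T\sum_{k=1}^Tv^k$.

For $s=1$ the algorithm is fully simultaneous. In general an iteration takes $s$ rounds, since the $\nu$th visits of all strings can be made in the same round.

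**Theorem 3.1.** *Assume that the constraint functions are convex and $G$-Lipschitz and that (1.1) has a solution $x^*$. Let $D\ge\|\tilde x^0-\tilde x^*\|$. Then, for every $T\ge1$,*

$$\rho(\bar x)\le\sqrt3\,G\Big(2\delta+\frac{\sqrt{4+2\|A\|^2}\;D}{T}\Big). \tag{3.1}$$

*The first $T$ iterations use $sT$ rounds, at most $2T+1$ multiplications by $A$ or $A^{\mathrm T}$, and work at most*

$$3mT+\frac{6m}{s}\,\frac{D^2}{\delta^2}. \tag{3.2}$$

*Proof.* Let $z^*=\tilde x^*$. Since $Bz^*=0$, this point belongs to every $L_k$, so Lemma 2.2 applies to every visit. By induction, $\sum_ju_j^k=0$. Define
$$E_k=\|v^k-z^*\|^2+\frac1J\sum_{j=1}^J\|u_j^k\|^2+\frac1g\sum_{l=1}^g\|z_l^k-z^*\|^2.$$
Then $E_0\le2D^2$.

We first show that $E_k$ decreases. Put $\psi_j^k=\langle y_j^k-v^k+u_j^k,\;y_j^k-z^*\rangle$. Expanding squares gives
$$2\psi_j^k=\|y_j^k-v^k\|^2+\|y_j^k+u_j^k-z^*\|^2-\|u_j^k\|^2-\|v^k-z^*\|^2.$$
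Now $y_j^k+u_j^k=v^{k+1}+u_j^{k+1}$, the $u_j^{k+1}$ have mean zero, and the $y_j^k$ have mean $v^{k+1}$. Averaging over $j$ therefore yields

$$\frac2J\sum_j\psi_j^k\ge\|v^{k+1}-v^k\|^2+\|v^{k+1}-z^*\|^2-\|v^k-z^*\|^2+\frac1J\sum_j\big(\|u_j^{k+1}\|^2-\|u_j^k\|^2\big). \tag{3.3}$$

Let $W_k$ be the number of calls in iteration $k$. Add (2.1) over all positions and divide by $g$. The right-hand sides telescope along each string, and $sg=J$, so
$$\frac2J\sum_j\psi_j^k+\frac{\delta^2}g(W_k-J)\le\frac1g\sum_l\big(\|z_l^k-z^*\|^2-\|z_l^{k+1}-z^*\|^2\big).$$
Together with (3.3) this gives

$$E_{k+1}+\|v^{k+1}-v^k\|^2+\frac{\delta^2}g(W_k-J)\le E_k. \tag{3.4}$$

Note that $W_k\ge J$. Summing (3.4) shows that $\sum_{k<T}W_k\le JT+2gD^2/\delta^2$, which implies (3.2). It also shows that

$$U^2+\sigma^2\le2D^2,\qquad\text{where }\; U^2=\frac1J\sum_j\|u_j^T\|^2,\quad \sigma^2=\sum_{k<T}\|v^{k+1}-v^k\|^2. \tag{3.5}$$

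Next we estimate $B\bar v$. All $y_j^k$ lie in $L_k$, hence so does $v^{k+1}$. This means that $\langle e^k,Bv^{k+1}\rangle=-\langle Bv^k,Bv^{k+1}\rangle$. Therefore
$$\|e^{k+1}\|^2=\|e^k\|^2+\|B(v^{k+1}-v^k)\|^2-\|Bv^k\|^2,$$
and so $\|e^T\|\le\|B\|\sigma$. Write $\bar z=(\bar x,A\bar x)$. Since $e^T=TB\bar v$, we obtain

$$\|\bar z-\bar v\|=\|B\bar v\|\le\frac{\|B\|\sigma}T. \tag{3.6}$$

By Step 3, $\frac1T\sum_{k<T}y_j^k=\bar v+u_j^T/T$. Hence

$$\Big\|\bar z-\frac1T\sum_{k<T}y_j^k\Big\|\le\frac{\|u_j^T\|+\|B\|\sigma}T. \tag{3.7}$$

Lemma 2.2, convexity and (3.7) give
$$f_{i(j)}^+(\bar z)\le G\Big(2\delta+\frac{\|u_j^T\|+\|B\|\sigma}T\Big).$$
The choice of positions ensures that $\rho(\bar x)^2\le\frac1m\sum_jf^+_{i(j)}(\bar z)^2\le\frac3J\sum_jf^+_{i(j)}(\bar z)^2$. By Minkowski's inequality,
$$\rho(\bar x)\le\sqrt3\,G\Big(2\delta+\frac{U+\|B\|\sigma}T\Big).$$
The Cauchy–Schwarz inequality and (3.5) give $U+\|B\|\sigma\le\sqrt{2(1+\|B\|^2)}\,D$, which proves (3.1).

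Finally, the initialization uses one multiplication by $A$, and each iteration uses one by $A$ and one by $A^{\mathrm T}$. $\square$

*Proof of the upper bound in Theorem 1.1.* Take $x^0=0$, $G=1$ and $D=\sqrt2R$. Then (3.1) gives $\rho(\bar x)\le2\sqrt3\,\delta+6R/T$. This is at most $\varepsilon$ for $\delta=\varepsilon/7$ and $T=\lceil12\kappa\rceil\le13\kappa\le K$.

Choose $s=\min\{m,\lfloor K/T\rfloor\}$. Then $sT\le K$ and $1/s\le1/m+2T/K$. By (3.2) the work is at most
$$39m\kappa+588\,m\kappa^2\Big(\frac1m+\frac{26\kappa}K\Big). \qquad\square$$

**Remark 3.1.** The steps of Algorithm 3.1 use none of $G$, $D$ and $\|A\|$. In the proof just given, the number of multiplications is $O(\kappa)$ for every $s$. This order is already necessary for solving $Ax=b$ in high dimension [17].

## 4. The lower bound

We use a resisting oracle [18]. From Woodworth and Srebro [22] we take the idea of withholding the next link of a chain from up to half of the processors. The new ingredient is a family of functions whose chain has length of order $\kappa^2$, rather than $\kappa$, and in which a processor can still be stopped abruptly at any link.

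In each round the adversary lets all processors discover the same few links and stops those that try to go further. Thus a processor must duplicate the work of the others before it can obtain any information of its own.

**Theorem 4.1.** *Let $b,K,W$ be positive integers, $R>0$, $N=M\ge2b^2+W+1$ and $A=I$. Consider the problems whose $m\ge2$ constraint functions $F_1,\dots,F_m$ are nonnegative, convex and $1$-Lipschitz and have a common zero of norm at most $R$. Suppose that on every such problem, with any oracles, a deterministic method uses at most $K$ rounds and work at most $W$, and returns a point $\hat x$ with*

$$\frac1m\sum_{i=1}^mF_i(\hat x)<\frac R{4b}. \tag{4.1}$$

*Then*

$$K\ge\frac b3,\qquad W\ge\frac{mb}3\max\Big\{1,\frac{b^2}K\Big\}. \tag{4.2}$$

*Moreover, on some such problem the depth of the method is at least $2b^2$. In particular, $W\ge 2b^2$.*

*Proof.* **The functions.** Let $n=2b^2$ and $\gamma=R/\sqrt n$. The problem will be determined by orthonormal vectors $a_1,\dots,a_n$ and sets $S_1,\dots,S_m\subset\{0,\dots,n-1\}$. Put
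$$\mu_0(x)=\gamma-\langle a_1,x\rangle,\qquad \mu_j(x)=\langle a_j-a_{j+1},x\rangle\quad(1\le j\le n-1).$$
Call a vector $\varphi=(\varphi_0,\dots,\varphi_{k-1})$ of length $k\in\{0,\dots,n\}$ *$i$-admissible* if
$$0\le\varphi_j\le1,\qquad \sum_{j=1}^{k-1}(\varphi_j-\varphi_{j-1})^2\le1,\qquad \varphi_j=0\ \text{ for } j\in S_i,\ j<k.$$
Every initial segment of an $i$-admissible vector is $i$-admissible. Define

$$F_i(x)=\frac1{\sqrt2}\max\Big\{\sum_{j<k}\varphi_j\mu_j(x):\ 0\le k\le n,\ \varphi\text{ is $i$-admissible of length }k\Big\}. \tag{4.3}$$

This function is convex, and it is nonnegative because the empty vector is allowed. For $k\ge1$ the sum in (4.3) has gradient
$$\sum_{j=1}^{k-1}(\varphi_j-\varphi_{j-1})a_j-\varphi_{k-1}a_k,$$
whose norm is at most $\sqrt2$. Hence $F_i$ is $1$-Lipschitz. All $\mu_j$, and therefore all $F_i$, vanish at $x^*=\gamma\sum_ja_j$, which has norm $R$.

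We specify the oracle as follows. Among the maximizers in (4.3) of least length, it selects the one of least Euclidean norm and returns the corresponding gradient. The selection is unique, since the maximizers of a given length form a compact convex set.

Suppose that, for some $l$, one of the following holds:

(i) $l\ge1$ and $\langle a_j,x\rangle=0$ for all $j\ge l$;

(ii) $l\in S_i$ and $\langle a_j,x\rangle=0$ for all $j>l$.

Then every term $\varphi_j\mu_j(x)$ with $j\ge l$ vanishes, for every $i$-admissible $\varphi$. So a shortest maximizer has length at most $l$. It follows that *the reply of oracle $i$ at $x$ is determined by $a_1,\dots,a_l$ and $S_i\cap\{0,\dots,l-1\}$.*

**The adversary.** We simulate the method while constructing the problem. At each moment $a_1,\dots,a_l$ have been chosen. Initially $l=0$ and all $S_i$ are empty.

To *advance* means to choose a unit vector $a_{l+1}$ orthogonal to $a_1,\dots,a_l$ and to all points queried so far, and then to increase $l$ by one. To *block* processor $i$ means to add the current value of $l$ to $S_i$. The sets $S_i$ change in no other way, so their elements below the current $l$ are final.

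Put $d=\lfloor b^2/K\rfloor$. Each round is simulated in two phases.

*Phase 1.* For $\nu=1,\dots,d$, as long as some processor makes a $\nu$th call in this round, collect the points of all these $\nu$th calls. Advance once, and answer the calls using (i).

*Phase 2.* Take, one after another, the processors that request a $(d+1)$st call. Block the processor, and answer all its remaining calls of this round using (ii). If the total number of blocks since the start of the simulation is now a multiple of $\lfloor m/2\rfloor$, advance $b$ times. We call these $b$ advances a *gap*.

We stop the simulation as soon as block number $b\lfloor m/2\rfloor$ is due. Until then there are at most $b-1$ gaps, so during the first $K$ rounds

$$l\le Kd+b(b-1)<n. \tag{4.4}$$

At any moment we may complete the problem by choosing the remaining vectors orthogonal to all points answered so far. By (i) and (ii), every simulated reply is then the true reply. A processor does not see the other processors' replies within a round, so the order of simulation is immaterial. Every call made or requested in the simulation therefore occurs in the true run on the completed problem.

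In particular, the simulation never requires more than $W$ calls or $K$ rounds. Each new vector must thus be orthogonal to at most $n-1$ earlier vectors, $W$ query points and the output. The assumption on $N$ makes this possible.

**The method fails unless the simulation is stopped.** Suppose that the method returns $\hat x$ before block number $b\lfloor m/2\rfloor$ is due. Complete the problem with vectors that are also orthogonal to $\hat x$. By (4.4), $a_n$ is one of them, so

$$\sum_{j=0}^{n-1}\mu_j(\hat x)=\gamma-\langle a_n,\hat x\rangle=\gamma. \tag{4.5}$$

Let the $p$th gap lead from $l_p$ to $l_p+b$, for $p=1,\dots,P$, where $P\le b-1$. Consider the disjoint nonempty integer intervals
$$I_0=[0,l_1],\qquad I_p=[l_p+b,\,l_{p+1}]\quad(0<p<P),\qquad I_P=[l_P+b,\,n-1].$$
If $P=0$, take $I_0=[0,n-1]$. Every block was made at an index in one of these intervals, and each interval received at most $\lfloor m/2\rfloor$ blocks. Hence for each $p$ we can choose a set $V_p$ of exactly $\lceil m/2\rceil$ processors $i$ with $S_i\cap I_p=\emptyset$.

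Define $\varphi^i\in[0,1]^n$ as follows. On $I_p$ it equals $1$ if $i\in V_p$ and $0$ otherwise. Across each gap it is interpolated linearly. Then $\varphi^i$ vanishes on $S_i$, and
$$\sum_{j=1}^{n-1}(\varphi^i_j-\varphi^i_{j-1})^2\le P\cdot b\cdot\frac1{b^2}\le1.$$
So $\varphi^i$ is $i$-admissible. Moreover, $\sum_i\varphi^i_j=\lceil m/2\rceil$ for every $j$, because this holds on the intervals and is preserved by linear interpolation. From (4.3) and (4.5),
$$\frac1m\sum_iF_i(\hat x)\ge\frac1{\sqrt2\,m}\sum_{j=0}^{n-1}\Big(\sum_i\varphi_j^i\Big)\mu_j(\hat x)=\frac{\lceil m/2\rceil}{\sqrt2\,m}\,\gamma\ge\frac R{4b}.$$
This contradicts (4.1).

**Counting.** The simulation is therefore stopped. On the completed problem there are $b\lfloor m/2\rfloor\ge mb/3$ distinct pairs of a processor and a round in which that processor makes at least $d+1$ calls. There are at most $mK$ such pairs, so $K\ge b/3$. Since $d+1\ge\max\{1,b^2/K\}$, the second inequality in (4.2) follows too.

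For the last assertion, run Phase 1 alone, with no limit on $\nu$, and stop when the $n$th advance is due. Each advance corresponds to one unit of depth. If the method returned $\hat x$ earlier, we could again arrange (4.5). As all $S_i$ are empty, the vector $(1,\dots,1)$ of length $n$ would give $F_i(\hat x)\ge\gamma/\sqrt2=R/(2b)$ for every $i$, contrary to (4.1). Hence the depth on the completed problem is at least $n=2b^2$. $\square$

*Proof of the lower bounds in Theorem 1.1.* Let $b=\lfloor\kappa/5\rfloor$. Then $b\ge\kappa/10$ and $\varepsilon<R/(4b)$. With equal weights, $\frac1m\sum_iF_i(\hat x)\le\rho(\hat x)$, so a method that guarantees $\rho\le\varepsilon$ satisfies (4.1). Theorem 4.1 gives $K\ge\kappa/30$ and
$$W\ge\max\Big\{\frac{\kappa^2}{50},\ \frac{m\kappa}{30},\ \frac{m\kappa^3}{3000K}\Big\}.\qquad\square$$

**Remark 4.1.** An iteration of (1.3), or of the simultaneous algorithm in [8], is one round of depth one and work $m$. By Theorem 4.1, any such method needs at least $\kappa^2/50$ iterations and $m\kappa^2/50$ evaluations in the worst case. With work of this order, Algorithm 3.1 needs only $O(\kappa)$ rounds. With $O(\kappa^2)$ rounds, it needs only $O(\kappa^2+m\kappa)$ work.

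**Remark 4.2.** For a $1$-Lipschitz function, the violation is at most the distance to the level set. The lower bounds therefore also hold when (1.2) is formed with distances, as in [7], [12]. The upper bound transfers to distances when each distance is at most a constant times the corresponding violation, with $\varepsilon$ divided by that constant.

## 5. The largest violation and inconsistent problems

We first modify Algorithm 3.1 so that it controls
$$\rho_\infty(x)=\max_if_i^+(\tilde x).$$
Constraints that fall behind receive more positions, in the spirit of Clarkson's reweighting [10].

**Algorithm 5.1.** Let $D>0$ be given. Initially assign one position to each constraint. The other $J-m\ge m$ positions are *free* and carry the zero function. Let $N_i$ be the current set of positions of constraint $i$, and let $\bar u_i$ be the mean of $u_j$ over $j\in N_i$.

Run Algorithm 3.1. At the end of each iteration, as long as $\|\bar u_i\|>3D$ for some $i$, perform the following *doubling* of $i$:

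1. Add $|N_i|$ free positions to $N_i$.
2. Set $u_j=0$ for all $j$ in the enlarged set $N_i$.
3. Subtract from all of $u_1,\dots,u_J$ their mean, which we call the *shift*.

**Theorem 5.1.** *Under the assumptions of Theorem 3.1, Algorithm 5.1 is well defined and obeys the same bounds on rounds, multiplications and work. Its output satisfies*
$$\rho_\infty(\bar x)\le G\Big(2\delta+\big(8\log_2(2m)+\sqrt{2+2\|A\|^2}\big)\frac DT\Big).$$

*Proof.* For a doubling, let $\Sigma$ be the sum of $\|u_j\|^2$ over the enlarged set just before these vectors are set to zero. The doubling preserves $\sum_ju_j=0$ and decreases $\sum_j\|u_j\|^2$ by at least $\Sigma$. Thus (3.4)–(3.6) remain valid, and the bounds on the costs follow. Also, at every moment, the values $\Sigma$ of past doublings and the current $\sum_j\|u_j\|^2$ add up to at most $2JD^2$.

If a doubling is due for a set $N_i$ of size $a$, then $\sum_{j\in N_i}\|u_j\|^2>9aD^2$. The total number of free positions requested, including the current request, is therefore less than $2J/9<m$. So free positions never run out, $|N_i|\le m$, and each constraint is doubled at most $\log_2m$ times.

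The shift of this doubling has norm at most
$$\frac{\sqrt{2a\Sigma}}J\le\frac{\sqrt2\,\Sigma}{3DJ}.$$
Hence the norms of all shifts add up to at most $D$.

Fix $i$. If $i$ is not doubled in iteration $k$, let $p^k$ be the mean of $y_j^k$ over $j\in N_i$. Otherwise put $p^k=z^*$. In both cases $f_i(p^k)\le2G\delta$.

In an iteration of the first kind, $\bar u_i$ changes by $p^k-v^{k+1}$ minus the shifts of that iteration. These iterations form at most $1+\log_2m$ runs of consecutive indices, and $\|\bar u_i\|\le3D$ at both ends of each run. In an iteration of the second kind, $\|p^k-v^{k+1}\|\le\sqrt{E_0}\le2D$. Consequently
$$\Big\|\sum_{k<T}p^k-T\bar v\Big\|\le6D(1+\log_2m)+D+2D\log_2m\le8D\log_2(2m).$$
The assertion follows from convexity, the Lipschitz property and (3.6). $\square$

For the class in Theorem 1.1, take $\delta=\varepsilon/4$, a suitable $T$ of order $\kappa\log m$, and $s=\min\{m,\lfloor K/T\rfloor\}$. For $K\ge T$ this gives $\rho_\infty\le\varepsilon$ with work
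$$O\Big(\kappa^2+\Big(m\kappa+\frac{m\kappa^3}K\Big)\log m\Big).$$
By Theorem 4.1, this is optimal up to the factor $\log m$. If all constraint values at $x^*$ are at most $-\varepsilon$, applying the algorithm to the functions $f_i+\varepsilon$ produces an exact solution of (1.1) within the same bounds.

We now drop consistency and minimize
$$F(x)=\sum_{i=1}^m\omega_if_i(\tilde x)$$
for arbitrary convex $G$-Lipschitz functions $f_i$. Taking positive parts of the constraint functions gives the weighted violation of a possibly inconsistent MSSFP.

**Algorithm 5.2.** Let $G,D>0$ and $T$ be given, and put
$$\Gamma=3G,\qquad\lambda=D/\Gamma,\qquad n=\lceil T/s\rceil,\qquad h=1/(sn).$$
Assign positions as in Section 3. If constraint $i$ has $n_i$ positions, give each of them the function $\hat f_j=(J\omega_i/n_i)f_i$.

Run Algorithm 3.1 with the following visit at position $j$. Starting from $z=P_Lz^{\rm in}$, perform $n$ steps
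$$z\leftarrow\frac{P_L(z+hw-h\lambda\xi)}{1+h},\qquad\xi\in\partial\hat f_j(z).$$
The result $y$ is the mean of the $n$ new points, and the end point is the last of them.

**Theorem 5.2.** *Let the functions $f_i$ be convex and $G$-Lipschitz. Algorithm 5.2 uses $sT$ rounds and work at most $3mT(1+T/s)$. For every $x^*$ with $\|\tilde x^0-\tilde x^*\|\le D$,*
$$F(\bar x)-F(x^*)\le\frac{3(8+\|A\|^2)\,GD}{2T}.$$

*Proof.* The work is $JTn\le3mT(1+T/s)$. Each $\hat f_j$ is $\Gamma$-Lipschitz, and $\frac1J\sum_j\hat f_j(\tilde x)=F(x)$.

Put $z^*=\tilde x^*$ and $\psi(z)=\langle z-w,z-z^*\rangle$. As in (2.2), a step from $z$ to $z'$ satisfies
$$\|z-z^*\|^2-\|z'-z^*\|^2=2h\psi(z')+2h\lambda\langle\xi,z'-z^*\rangle+\|z-z'\|^2.$$
By the subgradient inequality and the Lipschitz property,
$$\langle\xi,z'-z^*\rangle\ge\hat f_j(z')-\hat f_j(z^*)-2\Gamma\|z-z'\|.$$
Also, $\|z-z'\|^2-4h\lambda\Gamma\|z-z'\|\ge-4h^2D^2$. Summing over the visit and using Jensen's inequality, we obtain
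$$\frac2s\Big(\psi(y)+\lambda\big(\hat f_j(y)-\hat f_j(z^*)\big)\Big)\le\|z^{\rm in}-z^*\|^2-\|z^{\rm out}-z^*\|^2+\frac{4D^2}{s^2n}.$$

The relations (3.3) and (3.7) used only Step 3 and $y_j^k\in L_k$, so they remain valid. Add the last inequality over all positions and iterations, divide by $g$, and apply (3.3). With $U$ and $\sigma$ defined as in (3.5),
$$\frac{2\lambda}J\sum_{k<T}\sum_j\big(\hat f_j(y_j^k)-\hat f_j(z^*)\big)+U^2+\sigma^2\le2D^2+\frac{4TD^2}{sn}\le6D^2.$$
Convexity, (3.7) and $\lambda\Gamma=D$ now give
$$2\lambda T\big(F(\bar x)-F(x^*)\big)\le6D^2+2D\big(U+\|B\|\sigma\big)-U^2-\sigma^2\le(7+\|B\|^2)D^2.$$
This is the assertion. $\square$

**Corollary 5.1.** *Let $m\ge2$, $\kappa=R/\varepsilon\ge5$ and $K\ge21\kappa$. Consider averages of $m$ convex $1$-Lipschitz functions, in unrestricted dimension, that have a minimizer of norm at most $R$. The least work with which a deterministic method can guarantee an $\varepsilon$-minimizer in $K$ rounds is of order $\kappa^2+m\kappa+m\kappa^3/K$.*

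*Proof.* For the upper bound, apply Theorem 5.2 with $A=I$, $x^0=0$, $D=\sqrt2R$, $T=\lceil20\kappa\rceil$ and $s=\min\{m,\lfloor K/T\rfloor\}$. For the lower bound, apply Theorem 4.1 with $b=\lfloor\kappa/5\rfloor$, noting that its problems have minimum value zero. $\square$

## 6. Concluding remarks

For deterministic methods and Lipschitz constraints in high dimension, treating the constraints simultaneously has a definite price. As the number of rounds decreases from order $\kappa\min\{m,\kappa\}$ to order $\kappa$, the necessary work grows in inverse proportion. String averaging with multipliers attains this law, and its steps require no estimate of the operator norm.

These are worst-case results on rounds and oracle calls. Algorithm 3.1 stores $O(m)$ vectors, its constants have not been optimized, and we have not tested it numerically. We leave open whether the factor $\log m$ for the largest violation can be removed, and what the trade-off is for randomized methods or in bounded dimension.
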